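# Extremal types of location–scale conditional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many bivariate models specify the law of $X$ and take a monotone transform of $Y$ to follow a location–scale family given $X$. The transform, the two norming functions and the residual law are all free, and the extremes of such models have so far been derived one model at a time. We prove an extremal types theorem for the whole class. If the extreme conditional quantiles on exponential margins have a continuous scaling limit, then this limit belongs to one of three explicit families with at most four parameters. Every member that is compatible with the margins occurs. No smoothness or regular variation is assumed. The theorem determines the coefficient $\eta$ and the decay rate of joint exceedance probabilities in every direction. It implies that a symmetric, strictly increasing rate is Gaussian or linear near the diagonal, and that the inverted logistic rate cannot arise. We apply the results to the Haver–Winterstein and Heffernan–Tawn models.

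## 1 Introduction

Risk assessment often requires the probability that two variables are both larger than anything yet observed. The answer comes mostly from the form of the fitted model, so one needs to know which joint tails a class of models can produce.

A widely used class specifies the distribution of $X$ and sets
$$\varphi(Y)=\mu(X)+\sigma(X)Z, \tag{1}$$
where $\varphi$ is increasing, $\sigma>0$ and the residual $Z$ is independent of $X$. It contains the Gaussian copula, the wave model of Haver and Winterstein (2009), the exact form of the conditional extremes model of Heffernan and Tawn (2004), and heteroscedastic regression on any marginal scale.

Let $X$ and $Y$ have standard exponential margins. We summarise their joint tail by the rate function
$$\lambda(x,y):=-\lim_{u\to\infty}u^{-1}\log \mathbb P(X>ux,\ Y>uy),\qquad x,y>0, \tag{2}$$
of Wadsworth and Tawn (2013). The coefficient of asymptotic independence of Ledford and Tawn (1996), in its logarithmic form, is $\eta=1/\lambda(1,1)$. The Gaussian copula with correlation $\rho$ has, near the diagonal,
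$$\lambda(x,y)=\frac{x+y-2\rho\sqrt{xy}}{1-\rho^2}. \tag{3}$$
The inverted logistic distribution has $\lambda(x,y)=(x^{1/\xi}+y^{1/\xi})^{\xi}$ with $0<\xi<1$.

The closest earlier work is that of Tendijck, Tawn and Jonathan (2022), who ask what conditional models implicitly assume about extremes. They calculate $\eta$ for two models of the form (1) by an extended Laplace approximation. They also show that the exact Heffernan–Tawn model associated with the inverted logistic distribution has the wrong $\eta$. Nolde (2014) and Nolde and Wadsworth (2022) derive such dependence measures from a given limit set. Engelke et al. (2019) calculate $\eta$ for random scale constructions with factors in specified tail classes. Heffernan and Resnick (2007) and Resnick and Zeber (2014) apply convergence of types to the norming functions of conditional limits, which concern fixed conditional quantiles. None of these results identifies the joint tails that (1) can generate.

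Since (1) contains four arbitrary functions, one might expect it to generate almost any joint tail. We show that, whenever a continuous limit exists, the four functions reduce to at most four numbers. In the main case, one Box–Cox transform of the scaled response is an affine function of another Box–Cox transform of the scaled conditional tail level. One consequence is that the discrepancy found by Tendijck et al. (2022) can be removed for $\eta$ by a change of marginal scale, but not for the function $\lambda$.

Section 2 states the classification and its consequences. Sections 3 and 4 treat the Haver–Winterstein and Heffernan–Tawn models. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Motivation

Let $(X,Y)$ have standard exponential margins. We call $(X,Y)$ a *location–scale model* if
$$\mathbb P(Y>y\mid X=x)=\overline H\left(\frac{\varphi(y)-\mu(x)}{\sigma(x)}\right),\qquad x>x_0,\ y>0, \tag{4}$$
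for some threshold $x_0$, strictly increasing $\varphi:(0,\infty)\to\mathbb R$, measurable $\mu$ and $\sigma>0$, and survival function $\overline H=1-H$. Any pair with continuous margins that satisfies (1) for large $X$ has this form after standardisation.

For any distribution with these margins, define the conditional quantile
$$Q(x,w):=\inf\{y>0:\ \mathbb P(Y>y\mid X=x)\le e^{-w}\}.$$
We may take $Y=Q(X,W)$, with $W$ standard exponential and independent of $X$. Under (4),
$$Q(x,w)=\inf\{y>0:\ \varphi(y)\ge\mu(x)+\sigma(x)z(w)\},\qquad z(w):=\inf\{t:\overline H(t)\le e^{-w}\}.$$

The Heffernan–Tawn limit describes $Q(x,w)$ for fixed $w$. Joint exceedances typically require $w$ to be of the same order as $x$. We therefore say that $(X,Y)$ has *profile* $f$ if
$$\lim_{x\to\infty}Q(x,xw)/x=f(w)\qquad\text{for all }w>0. \tag{5}$$

A profile is non-decreasing, and it determines the joint tail. The following is a conditional version of the variational formulae of Nolde (2014), de Valk (2016) and Nolde and Wadsworth (2022).

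**Proposition 1.** *We always have $\liminf_{x\to\infty} Q(x,xw)/x\le1+w$. If $(X,Y)$ has a continuous profile $f$, then the limit (2) exists in $(0,\infty]$, and*
$$\lambda(x,y)=\inf_{w>0}\,(1+w)\max\{x,\ y/f(w)\},\qquad \eta=\sup_{w>0}\frac{\min\{1,f(w)\}}{1+w}. \tag{6}$$

For general distributions there is no further restriction. Every continuous non-decreasing $f$ with $0\le f(w)\le1+w$ is a profile; see the remark after Lemma 11. The question is which of these are possible under (4).

### 2.2 Extension to the extremal types theorem

Write $B_p(y)=(y^p-1)/p$ for the Box–Cox transform, with $B_0=\log$. We set $B_p^{-1}$ equal to $0$ below the range of $B_p$, and to $\infty$ above it.

If $\varphi$ is the identity, (5) essentially says that $z(xw)$ converges after affine normalisation. The theory behind the classical extremal types theorem then gives limits $a+bB_r(w)$ (de Haan and Ferreira, 2006, Appendix B). That theory does not apply when an unknown transformation $\varphi^{-1}$ follows the normalisation. Our main result covers this case.

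**Theorem 2 (Extremal types).** *A continuous function $f:(0,\infty)\to[0,\infty)$ is the profile of a location–scale model if and only if $f(w)\le1+w$ for all $w$, and $f$ is of one of the following types.*

- **Type I.** *$f(w)=B_p^{-1}\{a+bB_r(w)\}$, with $p,r,a\in\mathbb R$ and $b>0$.*
- **Type II.** *$f=\max(c,f_0)$ or $f=\min(c,f_0)$, where $c>0$ and $f_0$ is of Type I with $p=r\ge0$.*
- **Type III.** *$f(w)=\min\{c,\max(a,bw)\}$, with $0\le a\le c<\infty$ and $b>0$.*

The theorem allows $Z$ to be discrete, $\varphi$ to have jumps, and $\mu,\sigma$ to be irregular. For generic profiles, regular variation is a conclusion, and we obtain the full domain of attraction.

**Theorem 3 (Domains of attraction).** *Let $f$ be of Type I with parameters $(p,r,a,b)$. A location–scale model has profile $f$ if there are positive functions $k_\varphi,k_z$ such that, for all $y,w>0$ as $x\to\infty$,*
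$$\frac{\varphi(xy)-\varphi(x)}{k_\varphi(x)}\to B_p(y),\qquad \frac{z(xw)-z(x)}{k_z(x)}\to B_r(w),$$
$$\frac{\sigma(x)k_z(x)}{k_\varphi(x)}\to b,\qquad \frac{\mu(x)+\sigma(x)z(x)-\varphi(x)}{k_\varphi(x)}\to a.$$
*If $p\ne r$ and $f$ is not a multiple of a power of $w$, these conditions are also necessary.*

Thus $p$ describes the marginal tail of the response and $r$ describes the tail of the residual. The norming functions contribute only the two numbers $a$ and $b$.

The classification excludes many standard dependence structures.

**Corollary 4.** *Let $(X,Y)$ be a location–scale model. Assume either that it has a continuous profile, or that $\mathbb P(Y>y\mid X=x)$ is non-decreasing in $x>x_0$ for all large $y$. Suppose that $\lambda$ exists, is finite and strictly increasing in each argument, and extends continuously to $[0,\infty)^2$ with $\lambda(1,0)=\lambda(0,1)=1$. Then $\lambda(x,y)=x+y$, and in particular $\eta=1/2$.*

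These conditions on $\lambda$ hold for every inverted max-stable distribution (Wadsworth and Tawn, 2012) whose spectral measure has both end points in its support. This includes the inverted logistic and inverted Hüsler–Reiss families. Apart from independence, no model covered by Corollary 4 reproduces their rate functions.

Symmetry of the joint tail is natural in, for example, isotropic spatial models. It leaves very little choice.

**Corollary 5.** *Let $(X,Y)$ be a location–scale model with a continuous profile. Suppose that, near $(1,1)$, the function $\lambda$ is finite, symmetric and strictly increasing in each argument. Then, near $(1,1)$, either $\lambda$ is a multiple of $x+y$, or it is the Gaussian rate (3) for some $\rho\in(-1,1)$.*

### 2.3 Examples

First, the Gaussian copula has profile $f(w)=[\rho+\{(1-\rho^2)w\}^{1/2}]_+^2$, which is of Type I with $p=r=1/2$. More generally, every admissible Type I profile is generated by
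$$V=B_p(X)+X^p\big[a+bX^{-r}\{B_r(W)-B_r(X)\}\big] \tag{7}$$
for large $X$, where $Y$ is the standardised version of $V$.

Secondly, $V=e^{cX}+e^W$ with $0<c\le 1$ has the Type II profile $\max(c,w)$. The truncation arises because one of two heavy-tailed terms dominates their sum.

Finally, $V=e^W-e^X$ has the discontinuous profile $w\,\mathbb 1\{w>1\}$. We do not classify discontinuous profiles. Our results also concern only the logarithmic scale in (2), so they do not separate asymptotic dependence from asymptotic independence when $\eta=1$.

## 3 Haver–Winterstein model

In this model, significant wave height $H_S$ has a log-normal body and the Weibull tail $\mathbb P(H_S>h)=\exp\{-(h/\nu)^k\}$. The wave period $T_p$ satisfies
$$\log T_p=\mu_0+\mu_1H_S^{\mu_2}+(\sigma_0+\sigma_1e^{-\sigma_2H_S})^{1/2}Z,$$
where $Z$ is standard normal and all parameters except $\mu_0$ are positive. Tendijck et al. (2022) obtain $\eta$ when $\mu_2<1/2$ and $2\mu_2<k$. The profile covers the whole parameter space. Put
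$$m=\mu_1\nu^{\mu_2},\quad s_0=(2\sigma_0)^{1/2},\quad s_1=\{2(\sigma_0+\sigma_1)\}^{1/2},\quad M=\max\{s_1,(m^2+s_0^2)^{1/2}\}.$$

**Proposition 6.** *On exponential margins, $(H_S,T_p)$ has the following profile and coefficient $\eta$.*

| Case | $f(w)$ | $\eta$ |
|---|---|---|
| $2\mu_2<k$ | $\sigma_0w/(\sigma_0+\sigma_1)$ | $(2+\sigma_1/\sigma_0)^{-1}$ |
| $2\mu_2=k$ and $m^2+s_0^2\le mM$ | $(m+s_0\sqrt w)^2/M^2$ | $(m^2+s_0^2)/M^2$ |
| $2\mu_2=k$ and $m^2+s_0^2> mM$ | $(m+s_0\sqrt w)^2/M^2$ | $s_0^2/\{s_0^2+(M-m)^2\}$ |
| $2\mu_2>k$ | $1$ | $1$ |

The first row agrees with their calculation. As $\mu_2$ passes through $k/2$, the coefficient $\eta$ jumps from below $1/2$ to $1$. Values in $[1/2,1)$ are therefore possible only on the boundary $2\mu_2=k$.

## 4 Heffernan–Tawn model

Let $\alpha,\beta\in[0,1)$. We say that $(X,Y)$ has *conditional limit* $(\alpha,\beta,H)$ if the law of $(Y-\alpha x)/x^\beta$ given $X=x$ converges to $H$. The exact model assumes that this law equals $H$ above a threshold. It is usually stated on Laplace margins (Keef et al., 2013), which differ from ours in the upper tail by a shift that does not affect the profile.

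Following Tendijck et al. (2022), let $-\log\overline H(z)\sim\gamma z^\delta$. In the exact model,
$$Q(x,xw)/x=\alpha+x^{\beta+1/\delta-1}(w/\gamma)^{1/\delta}\{1+o(1)\}+o(1).$$
Proposition 1 now gives their constraint $\delta\ge(1-\beta)^{-1}$. If the inequality is strict, then $f\equiv\alpha$ and $\eta=\alpha$. Otherwise $f(w)=\alpha+(w/\gamma)^{1-\beta}$, which is of Type I with $(p,r)=(1,1-\beta)$, and
$$1/\eta=\inf_{c\ge1}\{c+\gamma(1-\alpha c)_+^{\delta}c^{1-\delta}\}.$$
This reproduces their Table 1. In the second case, the bound $f(w)\le1+w$ imposes the further constraint
$$\gamma\ge(1-\beta)\{\beta/(1-\alpha)\}^{\beta/(1-\beta)}.$$

The value $p=1$ comes from the scale on which the model is taken to be exact. Other scales give other profiles with the same conditional limit.

**Proposition 7.** *Let $0<\beta<1$, and let $H$ be continuous with $-\log\overline H(z)\sim\gamma z^{1/(1-\beta)}$.*

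*(a) Let $0<\alpha<1$, $p>0$ and $f_p(w)=\alpha\{1+p(w/\gamma)^{1-\beta}/\alpha\}^{1/p}$. If $\sup_wf_p(w)/(1+w)<1$, then some location–scale model has conditional limit $(\alpha,\beta,H)$ and profile $f_p$.*

*(b) Let $H(0)=0$, and let $C>0$ satisfy $Cw^{1-\beta}\le1+w$ for all $w$. Then some location–scale model has conditional limit $(0,\beta,H)$ and profile $Cw^{1-\beta}$.*

Consider the inverted logistic distribution. It has $\alpha=0$, $\beta=1-\xi$, $\overline H(z)=\exp(-\xi z^{1/\xi})$ and $\eta=2^{-\xi}$. The associated exact model has $\eta=1/(1+\xi)$ (Tendijck et al., 2022).

Put $w_1=2^\xi-1$ and $f(w)=(w/w_1)^\xi$. The ratio $f(w)/(1+w)$ increases up to its maximum at $w=\xi/(1-\xi)\ge w_1$. This maximum is
$$(\xi/w_1)^\xi(1-\xi)^{1-\xi}\le \xi^2/w_1+(1-\xi)^2\le1,$$
where the last step is equivalent to $2^{1-\xi}\le2-\xi$. Hence Proposition 7(b) applies, and (6) gives $\eta=1/(1+w_1)=2^{-\xi}$.

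A location–scale model can therefore match both the conditional limit and the coefficient $\eta$ of this distribution. By Corollary 4, no such model with a continuous profile matches its rate function in all directions.

## Appendix A Proofs

### A.1 Proof of Proposition 1

If $\liminf Q(x,xw)/x>y$, then $\mathbb P(Y>xy\mid X=x)>e^{-xw}$ for large $x$. So $e^{-uy}\ge\int_u^\infty e^{-x(1+w)}\,dx$ for large $u$, which gives $y\le1+w$.

Let $\Lambda$ be the infimum in (6). Fix $w$ with $f(w)>0$, and $x'>\max\{x,y/f(w)\}$. For large $u$, the event $\{ux'<X<ux'+1,\ W>wX\}$ implies $X>ux$ and $Y>uy$. Its probability is $\exp\{-ux'(1+w)+O(1)\}$, which proves the lower bound on the joint probability.

For the upper bound, fix $l<\Lambda$ and $\varepsilon>0$. Since $Q$ is monotone in $w$ and $f$ is continuous, $Q(t,tw)\le t\{f(w)+\varepsilon\}$ for large $t$, uniformly for bounded $w$. On $\{X>ux,\ X+W\le ul\}$, the ratio $w=W/X$ satisfies $x(1+w)<l$. Hence $f(w)\le y(1+w)/\Lambda$, and
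$$Y\le u(yl/\Lambda+\varepsilon l)<uy$$
if $\varepsilon$ is small. A joint exceedance therefore requires $X+W>ul$, which has probability $(1+ul)e^{-ul}$. $\square$

### A.2 Proof of Theorem 2: necessity

The proof has three stages. Lemma 8 constructs affine maps that move the values of $\varphi$ by small, controlled steps. Lemma 9 uses their orbits to show that either $\varphi$, or the logarithm of its increments, has a non-degenerate subsequential limit. Lemma 10 solves the functional equation satisfied by that limit.

The function $f\equiv0$ is of Type III, so we exclude it. We work in logarithmic coordinates:
$$\Phi(v)=\varphi(e^v),\qquad \zeta(u)=z(e^u),\qquad A_s(\xi)=\mu(e^s)+\sigma(e^s)\xi,$$
$$F(u)=\log f(e^u),\qquad G(u)=F(u)-u,\qquad F_t(u)=t+F(u-t).$$
The set $I=\{F>-\infty\}$ is $\mathbb R$ or an open right half-line.

We say that a family of real numbers $(\xi_s)$ *sits at* $v$ if, for every $\varepsilon>0$,
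$$\Phi(s+v-\varepsilon)<\xi_s<\Phi(s+v+\varepsilon)\quad\text{for all large }s.$$
Since $\varphi$ is strictly increasing, (5) gives
$$A_{s+t}\zeta(s+u)\ \text{ sits at }F_t(u),\qquad u\in t+I. \tag{A1}$$

Put $d_h(u)=G(u-h)-G(u)$ and $C^{t,h}_s=A_{s+t+h}A_{s+t}^{-1}$. This is an increasing affine map with inverse $C_s^{t+h,-h}$. By (A1), it takes the family $A_{s+t}\zeta(s+t+u)$, which sits at $t+F(u)$, to a family sitting at $t+F(u)+d_h(u)$.

Suppose that $d_-\le d_h\le d_+$ on an interval $K$, and that $v-t$ is interior to $F(K)$. Then, for every $\varepsilon>0$ and all large $s$,
$$\Phi(s+v+d_--\varepsilon)<C_s^{t,h}\Phi(s+v)<\Phi(s+v+d_++\varepsilon). \tag{A2}$$
Indeed, $\Phi(s+v)$ lies between two of the families just described, sitting slightly below and slightly above $v$.

**Lemma 8.** *Either $f(w)=\min\{c,\max(a,bw)\}$ with $0\le a\le c\le\infty$ and $b>0$, or both of the following hold.*

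*(i) There is an interval on which $G$ is strictly monotone and $F$ is not constant.*

*(ii) For every sufficiently small $\ell>0$, there are $\ell'\in(0,\ell]$ and increasing affine maps $C_s$ such that, for all large $s$,*
$$\Phi(s+v+\ell')\le C_s\Phi(s+v)\le\Phi(s+v+\ell),\qquad0\le v\le10\ell. \tag{A3}$$

*Proof.* We use the fact that an affine function changes sign at most once.

*Step 1: $G$ is monotone on each side of some point.* If $d_h(u)\ne0$, then by (A1) the number $(A_{s+h}-A_s)\zeta(s+u)$ eventually has the sign of $d_h(u)$. As $\zeta$ is monotone, $d_h$ changes sign at most once.

Take $h_n\downarrow0$ such that the order of the signs is fixed and the points of sign change converge in $[-\infty,\infty]$. Summing over steps of length $h_n$, and using continuity, shows that $G$ is monotone on each side of the limit.

*Step 2: $G$ has at most one maximal non-degenerate interval of constancy.* Suppose otherwise. Let $u_1<u_2$ be the right end of one such interval and the left end of another, both of length greater than $L>0$. Put $v_i=F(u_i)$.

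For $|h|<L/16$, (A2) shows that $C^{t,h}_s\Phi(s+v)$ sits at $v$ whenever
$$v-t\in(v_1-3L/4,\ v_1-L/16)\cup(v_2+L/16,\ v_2+3L/4).$$
In this case we say that $C^{t,h}$ *fixes* $v$. For $v-t$ anywhere in $(v_1-3L/4,\,v_2+3L/4)$, (A2) holds with bounds $d_\pm$ that tend to zero with $h$.

Say that $C$ *raises* $y$ if, for some $\varepsilon>0$ and all large $s$,
$$C_s\Phi(s+y-\varepsilon)>\Phi(s+y+\varepsilon).$$
By maximality, $d_h(u_i)\ne0$ for some arbitrarily small $h$. For such $h$, either $C^{t,h}$ or its inverse raises $t+v_i+d_h(u_i)/2$. Taking $t=-L/4$, $0$ and $L/4$, we obtain maps $C^1,C^2,C^3$ that raise points $y_1<y_2<y_3$ close to $v_1-L/4$, $v_1$ and $v_2+L/4$, respectively.

The maps $C^2,C^3$ fix all points near $y_1$, and $C^1,C^2$ fix all points near $y_3$. Hence $C_s^1C_s^3-C_s^2$ is eventually positive at $\Phi(s+y_1)$ and at $\Phi(s+y_3)$.

Now choose $C^2$ first. Then choose the values of $h$ for $C^1$ and $C^3$ so small that their bounds in (A2) add up to less than the margin $\varepsilon$ by which $C^2$ raises $y_2$. The affine function $C_s^1C_s^3-C_s^2$ is then eventually negative at $\Phi(s+y_2)$. It changes sign twice, which is a contradiction.

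*Step 3.* Remove from $I$ the point of Step 1 and the interval of Step 2. On each of the remaining open intervals, $G$ is strictly monotone. If $F$ is constant on all of them, then $F$ has slope one on at most one interval and is locally constant elsewhere. In that case $I=\mathbb R$, since $F$ would tend to $-\infty$ at a finite end point of $I$. This is the first alternative.

Otherwise (i) holds, and one of these open intervals contains a compact interval $K$ on which $F$ is not constant. Let $v_0$ be interior to $F(K)$, and let $\ell$ be so small that $v_0+10\ell$ is also interior. Choose $h$ small, and of the appropriate sign, so that $0<d_-\le d_h\le\ell/2$ on $K$.

Apply (A2), with $t=-v_0$ and $\varepsilon=d_-/4$, on a finite grid in $[0,10\ell]$ of mesh at most $\varepsilon$. By monotonicity, (A3) follows with $\ell'=d_-/2$. $\square$

**Lemma 9.** *Assume Lemma 8(ii), let $s_n\to\infty$, and put $\Delta_n(v,v')=\Phi(s_n+v')-\Phi(s_n+v)$. There are a subsequence, constants $a_n>0$ and $b_n$, and a continuous strictly increasing $\Psi:\mathbb R\to\mathbb R$ such that one of the following holds for all $v<v'$.*

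- *Case (0): $\Delta_n(v,v')/a_n\to\Psi(v')-\Psi(v)$.*
- *Case (+): $a_n\to\infty$ and $\{\log\Delta_n(v,v')-b_n\}/a_n\to\Psi(v')$.*
- *Case (−): $a_n\to\infty$ and $\{b_n-\log\Delta_n(v,v')\}/a_n\to\Psi(v)$.*

*Proof. Step 1: orbits.* Fix $\ell$. Let $e^{\theta(s)}$ be the slope of $C_s$, and put
$$m(s)=\log\{\Phi(s+2\ell)-\Phi(s)\},\qquad N=\lceil10\ell/\ell'\rceil.$$
The orbit $\xi_0=\Phi(s)$, $\xi_{i+1}=C_s\xi_i$ has gaps $g_i=\xi_{i+1}-\xi_i=e^{i\theta(s)}g_0>0$. For $0\le v<10\ell$, let $i(v)$ be the first index with $\xi_i>\Phi(s+v)$. By (A3), within this range,
$$1\le i(v)\le N,\qquad i(v+\ell)\ge i(v)+1,\qquad i(v+\ell')\le i(v)+1.$$
For $0\le v<8\ell$ we have
$$\sum_{i=i(v)}^{i(v+2\ell)-2}g_i\ \le\ e^{m(s+v)}\ \le\sum_{i=i(v)-1}^{i(v+2\ell)-1}g_i .$$
The first sum is non-empty, and the second has at most $N$ terms. Comparing each sum with its largest term gives
$$m(s+v)=\log g_0+\{\iota(v)+\vartheta\}\theta(s)+O(1),\qquad\vartheta\in[0,1].$$
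Here $\iota(v)=i(v+2\ell)-2$ if $\theta(s)\ge0$, and $\iota(v)=i(v)-1$ otherwise. The error lies in $[0,\log N]$. Consequently, for $v\ge0$ and $v+2\ell\le v'<8\ell$,
$$m(s+v')-m(s+v)=\kappa\,\theta(s)+O(1) \tag{A4}$$
for some $\kappa\in[1,N]$, which may depend on $s$. In the same way,
$$|m(s+\ell')-m(s)|\le2|\theta(s)|+O(1)\le2|m(s+4\ell)-m(s+2\ell)|+O(1). \tag{A5}$$

*Step 2: extension to all positions and scales.* For $0\le t\le\ell$, (A4) applies to $m(s+3\ell)-m(s+\ell)$ from both base points $s$ and $s+t$. So $\theta(s+t)=\kappa\theta(s)+O(1)$ with $\kappa\in[1/N,N]$. By chaining, (A4) holds for any fixed real $v$ and $v'\ge v+2\ell$, with $\kappa$ between positive constants that do not depend on $s$.

Let $m_j,\theta_j$ correspond to $\ell_j=2^{-j}\ell_0$, where $\ell_0$ is small and fixed. We have
$$e^{m_j(s)}=e^{m_{j+1}(s)}+e^{m_{j+1}(s+\ell_j)}.$$
Hence $m_j(s+2\ell_0)-m_j(s)$ lies between two increments of $m_{j+1}$ of the same length. It follows that $\theta_j=\kappa\theta_{j+1}+O(1)$, with $\kappa$ again between positive constants. So the extended form of (A4) holds for every $m_j$, with $\theta_0$ on the right.

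*Step 3: limits.* Pass to a subsequence on which $\theta_0(s_n)$ converges in $[-\infty,\infty]$.

Suppose that the limit is finite. Then $m_j(s_n+v')-m_j(s_n+v)$ is bounded for all $j,v,v'$; for nearby points, compare both with a distant third point. Each non-degenerate bounded interval contains an interval of some length $2\ell_j$ and is covered by finitely many of them. So any two increments $\Delta_n$ have a ratio bounded away from $0$ and $\infty$. Helly's theorem, with $a_n=\Delta_n(0,1)$, gives case (0) with $\Psi$ strictly increasing.

Suppose that the limit is $+\infty$. Among finitely many adjacent intervals of length $2\ell_j$, the increment over the last one then dominates all the others. Therefore
$$\Delta_n(v,v')\sim\exp m_j(s_n+v'-2\ell_j)$$
for all $v<v'$ and all $j$. Put $a_n=\theta_0(s_n)$, $b_n=\log\Delta_n(-1,0)$ and $\Psi_n(v)=\{\log\Delta_n(v-1,v)-b_n\}/a_n$.

For $v<v'$, Step 2 shows that $\Psi_n(v')-\Psi_n(v)$ has a positive lower limit and a finite upper limit. Take a subsequence that converges on the rationals. This gives a strictly increasing $\Psi$ for which (+) holds at continuity points. The limit $-\infty$ gives (−) in the same way, with the first interval dominating.

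*Step 4: continuity.* In cases (+) and (−), (A5) gives, for $\ell=\ell_j$ and all but countably many $v$,
$$\Psi(v+\ell')-\Psi(v)\le2\{\Psi(v+4\ell)-\Psi(v+2\ell)\}.$$
In case (0), the monotonicity of the affine function $\xi\mapsto C_s\xi-\xi$ and (A3) give
$$\Psi(v+\ell')-\Psi(v)\le\max\{\Psi(v-\ell)-\Psi(v-2\ell),\ \Psi(v+3\ell)-\Psi(v+2\ell)\}.$$
Fix $v_0$ and take $v\in(v_0-\ell',v_0)$. The left sides bound the jump of $\Psi$ at $v_0$. The right sides involve intervals that shrink to $v_0$ from one side, so they vanish as $\ell\to0$. Hence $\Psi$ is continuous. $\square$

The location-only case of equation (A6) below is the functional equation of Lundberg (1977). We give a direct proof that includes the scale factor. Improving regularity by integration and translation is a standard device; see Járai (2005).

**Lemma 10.** *Let $J\subseteq I$ be an open interval on which neither $F$ nor $G$ is constant, and let $\Psi$ be continuous and strictly increasing on $\mathbb R$. For $u_1<u_2<u_3$ in $t+J$, put*
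$$D_t=\big(\Psi F_t(u_2)-\Psi F_t(u_1),\ \Psi F_t(u_3)-\Psi F_t(u_2)\big).$$
*Suppose that $D_t$ and $D_{t'}$ are linearly dependent whenever both are defined. Then $F'(u)=be^{ru-pF(u)}$ on $J$ for some $b>0$ and $p,r\in\mathbb R$. These constants can be chosen so that either $p=r$, or $\Psi'$ is a multiple of $e^{pv}$. If always $D_t=D_{t'}$, they can be chosen so that both hold.*

*Proof. Step 1: the equation.* We first show that $F$ is strictly increasing on $J$. Otherwise, a maximal interval of constancy has an end point $u_2\in J$. Suppose that it is the right end point, and take $u_1$ in that interval. Then $D_0$ has first entry zero and second entry positive, while $D_{-\varepsilon}$ has positive first entry for small $\varepsilon>0$. This contradicts linear dependence. A left end point is treated with $D_{\varepsilon}$.

The functions $\Psi F_t$ are therefore increasing affine functions of one another on their overlaps. Gluing them successively along the line gives a continuous strictly increasing $\Xi$ on $\mathbb R$ with
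$$\Psi\{t+F(u)\}=\mu_*(t)+\sigma_*(t)\,\Xi(t+u),\qquad t\in\mathbb R,\ u\in J. \tag{A6}$$
Evaluation at two values of $u$ shows that $\mu_*$ and $\sigma_*>0$ are continuous. If always $D_t=D_{t'}$, we can take $\sigma_*\equiv1$.

*Step 2: regularity.* Integrate (A6) against a smooth, compactly supported probability density $\psi(t)$. The left side becomes $\tilde\Psi(F(u))$, where $\tilde\Psi'(v)=\int\psi(t-v)\,d\Psi(t)$ is continuous and positive. The right side has the continuous positive derivative $\int(\psi\sigma_*)(t-u)\,d\Xi(t)$. Hence $F\in C^1$ and $F'>0$.

By (A6), $\Psi$ is now differentiable at $v$ if and only if $\Xi$ is differentiable at $v-G(u)$, for any $u\in J$. The set of such $v$ is thus invariant under all translations by $G(u)-G(u')$. These fill a neighbourhood of zero, so any invariant set is empty or equal to $\mathbb R$. By Lebesgue's theorem, $\Psi$ and $\Xi$ are differentiable everywhere, and
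$$\Psi'\{t+F(u)\}F'(u)=\sigma_*(t)\,\Xi'(t+u).$$

The zero set of $\Psi'$ is also invariant, so it is empty. The set of continuity points of $\Psi'$ is invariant, and it is non-empty by Baire's theorem. So $\Psi'$ and $\Xi'$ are positive and continuous.

*Step 3: solution.* Take logarithms and convolve in $t$ with $\psi$. This gives
$$P\{t+F(u)\}+\log F'(u)=S(t)+R(t+u), \tag{A7}$$
where $P,S,R$ are the smoothed versions of $\log\Psi'$, $\log\sigma_*$ and $\log\Xi'$. Differentiating in $t$ and then in $u$,
$$P''\{t+F(u)\}F'(u)=R''(t+u). \tag{A8}$$
By invariance, $P''$ vanishes nowhere or everywhere.

Suppose that it vanishes nowhere for some $\psi$. Logarithmic differentiation of (A8) in $t$ gives
$$(P'''/P'')\{t+F(u)\}=(R'''/R'')(t+u).$$
By invariance, both sides equal a constant $p$. Then (A8) gives $F'=be^{p(u-F)}$.

Otherwise $P$ and $R$ are affine for every $\psi$. Then $\log\Psi'$ and $\log\Xi'$ are affine, with slopes $p$ and $r$ say, and (A7) gives $F'=be^{ru-pF}$.

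Finally, if $\sigma_*\equiv1$, then (A7) gives $P'\{t+F(u)\}=R'(t+u)$. Both sides equal one constant, so the second case occurs with $p=r$. $\square$

*Completion of the proof.* The first alternative of Lemma 8 gives Type III if $c<\infty$, and Type I or II if $c=\infty$. Under the second alternative, apply Lemma 9 to any sequence $s_n\to\infty$. In cases (0), (+) and (−), respectively, put
$$J=I,\qquad J=\{u\in I:F(u)>\inf\nolimits_I F\},\qquad J=\{u\in I:F(u)<\sup\nolimits_I F\}.$$
By Lemma 8(i), these three sets have a common subinterval $K_0$ on which neither $F$ nor $G$ is constant.

In case (0), (A1) and the continuity of $\Psi$ give, for $u_1,u_2\in t+I$,
$$\sigma(e^{s_n+t})\{\zeta(s_n+u_2)-\zeta(s_n+u_1)\}/a_n\to\Psi F_t(u_2)-\Psi F_t(u_1).$$
So $D_t$ and $D_{t'}$ are limits of proportional vectors, and hence are linearly dependent.

In case (+), let $u_1,u_2\in t+J$. Choose $u'\in t+I$ with $F_t(u')<F_t(u_i)$ for $i=1,2$. By (A1),
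$$\big[\log\sigma(e^{s_n+t})+\log\{\zeta(s_n+u_i)-\zeta(s_n+u')\}-b_n\big]/a_n\to\Psi F_t(u_i).$$
The same $u'$ works for all nearby $t$, and $t$ cancels from the left when we subtract these two relations. Thus $\Psi F_t(u_2)-\Psi F_t(u_1)$ is locally constant in $t$. It is defined on an interval of values of $t$, so it is constant, and $D_t=D_{t'}$. Case (−) is the same, with $F_t(u')>F_t(u_i)$.

Lemma 10 now gives $e^{pF}F'=be^{ru}$ on $J$. That is,
$$B_p\{f(w)\}=a+bB_r(w),\qquad\log w\in J.$$
If $J=I$, continuity shows that $f$ is of Type I. If $J\ne I$, we are in case (+) or (−). Then $p=r$, and $f$ is $\max(c,f_0)$ or $\min(c,f_0)$ with $c>0$. It remains to show that $p\ge0$ in this situation.

Here $F$ is constant on a subinterval of $I$, so case (0) cannot occur along any sequence. Every sequence therefore has a subsequence in case (+) or (−), with $\Psi'$ a multiple of $e^{pv}$. The index $p$ is always the same, because $F'=be^{-pG}$ on $K_0$ determines it. Hence
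$$E(s):=\left|\log\frac{\Phi(s+2)-\Phi(s+1)}{\Phi(s+1)-\Phi(s)}\right|$$
satisfies $E(s)\to\infty$ and $E(s+1)/E(s)\to e^p$. This forces $p\ge0$, so $f$ is of Type II. The bound $f(w)\le1+w$ follows from Proposition 1. $\square$

### A.3 Proof of Theorem 2: sufficiency

**Lemma 11.** *Let $\varphi_0$ be continuous and strictly increasing on $(0,\infty)$. Let $h(x,w)$ be measurable, and strictly increasing and left-continuous in $w$. Put $V=h(X,W)$ if $X>2$, and $V=\varphi_0(W)$ otherwise. Let $Y$ be the standard exponential transform of $V$. Define*
$$q(x,w)=\inf\{y>0:\varphi_0(y)\ge h(x,w)\},\qquad\kappa=\limsup_{x+w\to\infty,\ x>2}\frac{q(x,w)}{x+w}.$$
*For $x>2$, we have $Q=q+o(q)+O(1)$ if $\kappa\le1$, and $Q=q+O(1)$ if $\kappa<1$.*

*Proof.* The law of $V$ is continuous. Let $T(y)=-\log\mathbb P\{V>\varphi_0(y)\}$. The event $X\le2$ contributes a constant multiple of $e^{-y}$ to this probability. For every $\kappa'>\kappa$, monotonicity in $w$ gives $q\le\kappa'(x+w)+O(1)$. So the event $X>2$ contributes at most $\exp\{-y/\kappa'+O(\log y)\}$.

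Thus $T(y)\sim y$ if $\kappa\le1$, and $T(y)=y+O(1)$ if $\kappa<1$. Finally, $Q=T(q)$ when $q>0$, and $Q\le T(1)$ when $q=0$. $\square$

Taking $\varphi_0(y)=y$ and $h(x,w)=xf(w/x)+1-e^{-w}$ proves the claim made at the end of Section 2.1. When $h(x,w)=\mu(x)+\sigma(x)z(w)$, the lemma produces a location–scale model.

For Type I, take $\varphi_0=B_p$ and $h$ as in (7). Then $q=xf(w/x)\le x+w$, as required.

For the other types, write $f=\max(c,f_0)$ or $f=\min(c,f_0)$, and choose functions as follows.

| $f_0(w)$ | $\psi(y)$ | $g_1(x)$ | $g_2(w)$ |
|---|---|---|---|
| $(a_0+b_0w^p)_+^{1/p}$, $p>0$ | $y^p$ | $a_0x^p$ | $b_0w^p$ |
| $a_0w^b$ | $\operatorname{sign}(\log y)(\log y)^2$ | $\psi(a_0x)-b\psi(x)$ | $b\psi(w)$ |
| $\max(a,bw)$ | $e^y$ | $e^{ax}$ | $e^{bw}$ |

Set $\psi^{-1}=0$ below the range of $\psi$. In each row,
$$\psi^{-1}\{g_1(x)+g_2(xw)+O(1)\}/x\to f_0(w),\qquad \psi^{-1}\{\psi(cx)+O(1)\}/x\to c.$$
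Using the upper signs for the maximum and the lower signs for the minimum, set
$$\varphi_0=\pm e^{\pm\psi},\qquad h(x,w)=\pm\big\{e^{\pm\psi(cx)}+e^{\pm g_1(x)}e^{\pm g_2(w)}\big\}.$$
This has location–scale form, and $q(x,xw)/x\to f(w)$. By monotonicity in $w$, we have $q\le(x+w)\{1+o(1)\}$ when $w/x$ is bounded. It remains to check $\kappa\le1$ when $w/x$ is large.

For the minimum, $q\le cx$. For the maximum in the first row, $q^p\le(x+w)^p+\log2$. For the maximum in the second row we may assume $b<1$, since $b>1$ is inadmissible and $b=1$ is covered by the first row. If $w\ge Kx$, then
$$\psi(w)-\psi(x)\ge\log K\,(2\log x+\log K).$$
For $K$ large, it follows that $\psi(w)$ exceeds both $\psi(cx)$ and $g_1(x)+g_2(w)$ by at least $\log2$. Hence $q\le w$. The third row is needed only for the minimum. $\square$

### A.4 Proof of Theorem 3

The four conditions give
$$\{\mu(x)+\sigma(x)z(xw)-\varphi(x)\}/k_\varphi(x)\to a+bB_r(w). \tag{A9}$$
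Comparing this with the first condition proves sufficiency.

For necessity, note that $(\log F')'=r-pF'$ on $I$, where $F'$ is analytic and not constant. So the restriction of $F$ to any subinterval of $I$ determines $(p,r)$. Moreover, the second alternative of Lemma 8 holds.

As $p\ne r$, Lemma 10 excludes cases (+) and (−). In case (0), it forces $\Psi'$ to be a multiple of $e^{pv}$. Since every sequence has such a subsequence, the first condition holds with $k_\varphi(x)=\{\varphi(ex)-\varphi(x)\}/B_p(e)$. By (A1), relation (A9) then holds wherever $f(w)>0$.

Fix $w_0$ with $f(w_0)>0$, and put $k_z(xw_0)=bw_0^rk_\varphi(x)/\sigma(x)$. Taking differences in (A9) gives the second condition for $w\ge1$. This implies $k_z(xw)/k_z(x)\to w^r$ for $w\ge 1$, and hence for all $w>0$. The second condition for $w<1$ follows from the identity $B_r(w)=-w^rB_r(1/w)$. The third condition follows from the definition of $k_z$. The fourth follows from (A9) at $w_0$. $\square$

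### A.5 Proofs of Corollaries 4 and 5

For a continuous profile, put $j(y)=\inf\{w>0:f(w)\ge y\}$. This function is lower semicontinuous, and (6) becomes
$$\lambda(x,y)=\min_{x'\ge x}x'\{1+j(y/x')\}.$$
If the minimum is attained at $x'>x$, then $\lambda(\cdot,y)$ is constant on $[x,x']$. So, wherever $\lambda$ is strictly increasing in its first argument,
$$j(y)=\lambda(1,y)-1. \tag{A10}$$

*Proof of Corollary 4.* The function $\lambda(1,\cdot)-1$ is a continuous increasing bijection of $(0,\infty)$. We claim that its inverse is the profile. Under the first assumption, this is (A10). Under the second, for large $x$,
$$e^{(1-\varepsilon)x}\,\mathbb P\{(1-\varepsilon)x<X\le x,\,Y>xy\}\le\mathbb P(Y>xy\mid X=x)\le e^x\,\mathbb P(X>x,\,Y>xy).$$
The probability on the left has rate $\lambda(1-\varepsilon,y)$, because this is smaller than $\lambda(1,y)$. Letting $\varepsilon\to0$ gives
$$-x^{-1}\log\mathbb P(Y>xy\mid X=x)\to\lambda(1,y)-1,$$
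which proves the claim.

Thus $f$ is continuous and strictly increasing, with $f(0+)=0$ and $f(w)/w\to1$ as $w\to\infty$. By Theorem 2 it is of Type I. Since $G(u)\to0$, we have $F'(u)\sim be^{(r-p)u}$, which forces $r=p$ and $b=1$. So $B_p\{f(w)\}-B_p(w)=a$.

Let $w\to0$ if $p>0$, and $w\to\infty$ if $p\le0$. This gives $a=0$, so $f(w)=w$ and $\lambda(x,y)=x+y$. $\square$

*Proof of Corollary 5.* By (A10), $j$ is finite and strictly increasing near $1$. Theorem 2 therefore gives $B_p(y)=a+bB_r\{j(y)\}$ near $1$, where either $f$ is of Type I with these parameters, or $p=r\ge0$. Put $k(v)=j(e^v)$. Symmetry and homogeneity of $\lambda$ give, near $v=0$,
$$k(v)-e^vk(-v)=e^v-1. \tag{A11}$$

If $k(v)=Ce^{\kappa v}$ with $C,\kappa>0$, linear independence of exponentials gives $C=\kappa=1$. Then $\lambda=x+y$. We exclude this form from now on.

Suppose that $r=0$. Then $p\ne0$, so $f$ is of Type I, and its finiteness forces $p>0$. Hence $k(v)=\exp(A+Be^{pv})$ with $B>0$. By analyticity, (A11) holds for all $v$, which is impossible as $v\to\infty$.

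So $r\ne0$, and $k=h^\delta$ with $\delta=1/r$ and $h(0)>0$. Here $h(v)=A+Be^{pv}$ with $AB\ne0$ if $p\neq0$, and $h(v)=A+Bv$ with $B\ne0$ if $p=0$. The complex zeros of $h$ are simple and lie on one line $\operatorname{Re}v=v_0$.

Suppose that $\delta$ is not a positive integer. If $v_0\ne0$, then $k(-v)$ continues analytically across that line. So (A11) continues $h^\delta$ analytically through a simple zero of $h$, which is impossible. If $v_0=0$, then $p\neq0$ and $A=B>0$, and (A11) becomes
$$(2A)^\delta\cosh^\delta(pt)\,\sinh\{(p\delta-1)t\}=\sinh t,\qquad t\in\mathbb R.$$
The signs require $p\delta>1$, and the growth rates require $|p|\delta+p\delta=2$. These conditions are incompatible.

Therefore $\delta$ is a positive integer. We have $p\ge r$, either because $p=r$ or because $f(w)\le1+w$. Identity (A11) holds for all $v$, and letting $v\to\infty$ gives $p\le r$. With $t=e^{pv}$, it now reads
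$$(A+Bt)^\delta+1=t^\delta+(At+B)^\delta.$$

The constant terms give $B^\delta=1+A^\delta$. If $\delta\ge3$, the coefficients of $t$ give $A^{\delta-2}=B^{\delta-2}$, and so $A^\delta=B^\delta$, a contradiction. If $\delta=1$, then $\lambda=B(x+y)$. If $\delta=2$, we obtain (3) with $\rho=-A/B$. $\square$

### A.6 Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Write $V=\log T_p=\mu(X)+\sigma(X)z(W)$ and $\tau=\mu_2/k$. Then $\mu(x)=mx^\tau+O(1)$ and $z(w)\sim\sqrt{2w}$. The function $\sqrt2\,\sigma(x)$ decreases from $s_1$ to $s_0$. For each $\varepsilon>0$,
$$V\le C_\varepsilon+(1+\varepsilon)\max\{s_1\sqrt W,\ mX^\tau+s_0\sqrt W\}.$$
The largest value of this maximum on $\{X+W\le y\}$ is asymptotic to $s_1\sqrt y$, $M\sqrt y$ or $my^\tau$, according as $\tau<1/2$, $\tau=1/2$ or $\tau>1/2$. Since $\mathbb P(X+W>y)=(1+y)e^{-y}$, this is an asymptotic upper bound for the quantile $\varphi(y)$.

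The events $\{X<\varepsilon,\,W>y\}$ and $\{X>ty,\,W>(1-t)y\}$, with $0<t<1$, have probability $e^{-y+O(1)}$. They give the matching lower bound. The profiles follow by applying $\varphi^{-1}$ to $(mx^\tau+s_0\sqrt{xw})\{1+o(1)\}$.

The values of $\eta$ follow from (6). When $\tau=1/2$, the ratio $f(w)/(1+w)$ is maximal at $\sqrt w=s_0/m$, and $f(w)=1$ at $\sqrt w=(M-m)/s_0$. The supremum in (6) is attained at the smaller of these two points. $\square$

*Proof of Proposition 7.* We have $z(w)\sim(w/\gamma)^{1-\beta}$, and we use Lemma 11.

(a) Take $\varphi_0(y)=y^p$ and $h(x,w)=(\alpha x)^p+p\alpha^{p-1}x^{p-1+\beta}z(w)$. For fixed $w$,
$$q(x,w)=\alpha x+x^\beta z(w)+o(x^\beta),\qquad q(x,xw)/x\to f_p(w).$$
For each $\varepsilon>0$, we also have $q^p\le(1+\varepsilon)\{xf_p(w/x)\}^p+C_\varepsilon x^{p-1+\beta}$. Hence $\kappa<1$ and $Q=q+O(1)$, which gives both claims.

(b) Choose $\tau$ with $\beta^\tau\gamma^{\beta-1}=C$. Take $\varphi_0(y)=y\{\log(K+y)\}^\tau$ with $\log K>|\tau|$, and $h(x,w)=\varphi_0(x^\beta)z(w)$. The function $\varphi_0$ is increasing and regularly varying with index one. Hence
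$$q(x,w)/x^\beta\to z(w),\qquad q(x,xw)/x\to Cw^{1-\beta}.$$
Both factors of $h$ are monotone and regularly varying with positive index. So, uniformly as $n=x+w\to\infty$,
$$h(x,w)/\varphi_0(n)=C(x/n)^\beta(w/n)^{1-\beta}+o(1)\le1+o(1).$$
Thus $\kappa\le1$, and both limits pass from $q$ to $Q$. $\square$

## References

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes*, 19:687–717.

Engelke, S., Opitz, T. and Wadsworth, J. L. (2019). Extremal dependence of random scale constructions. *Extremes*, 22:623–666.

Haver, S. and Winterstein, S. R. (2009). Environmental contour lines: a method for estimating long term extremes by a short term analysis. *Transactions of the Society of Naval Architects and Marine Engineers*, 116:116–127.

Heffernan, J. E. and Resnick, S. I. (2007). Limit laws for random vectors with an extreme component. *Annals of Applied Probability*, 17:537–571.

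Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values (with discussion). *Journal of the Royal Statistical Society, Series B*, 66:497–546.

Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.

Keef, C., Papastathopoulos, I. and Tawn, J. A. (2013). Estimation of the conditional distribution of a multivariate variable given that one of its components is large: additional constraints for the Heffernan and Tawn model. *Journal of Multivariate Analysis*, 115:396–404.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika*, 83:169–187.

Lundberg, A. (1977). On the functional equation $f(\lambda(x)+g(y))=\mu(x)+h(x+y)$. *Aequationes Mathematicae*, 16:21–30.

Nolde, N. (2014). Geometric interpretation of the residual dependence coefficient. *Journal of Multivariate Analysis*, 123:85–95.

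Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Advances in Applied Probability*, 54:688–717.

Resnick, S. I. and Zeber, D. (2014). Transition kernels and the conditional extreme value model. *Extremes*, 17:263–287.

Tendijck, S., Tawn, J. A. and Jonathan, P. (2022). Extremal characteristics of conditional models. arXiv:2202.11673.

Wadsworth, J. L. and Tawn, J. A. (2012). Dependence modelling for spatial extremes. *Biometrika*, 99:253–272.

Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. *Bernoulli*, 19:2689–2714.
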